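# Coupling Selection by the Infinite Gaussian Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** The infinite Gaussian process (∞-GP) models a reward as a Dirichlet process mixture of random surfaces. Each evaluation reveals one surface at one point, so the likelihood involves only the one-point marginals of the mixing measure. Its Thompson sampling policy, however, maximizes a whole surface, and therefore depends on how these marginals are coupled. We ask which coupling the posterior selects, and give three answers. Under the full hierarchical prior and a topologically generic reward, the posterior concentrates on *every* coupling along some subsequence, and the average regret oscillates between zero and its largest possible value. For finite Gaussian mixtures on a finite decision set, with fixed hyperparameters, it selects the couplings with the *fewest atoms*. Without the Gaussian error term, and with atomless rewards, it concentrates exponentially fast on the solution of an *entropic transport* problem, which under balanced sampling is the multi-marginal Schrödinger bridge.

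## 1. Introduction

Bayesian optimization (BO) chooses evaluation points with the help of a probabilistic surrogate for the reward. The usual surrogate is a Gaussian process (GP) with Gaussian noise. To allow other reward distributions, Zhang, Ren and Peng (2026) introduced the ∞-GP, in which each observation lies on one of infinitely many GP surfaces. Their acquisition policy, ∞-GP-TS, draws one surface from the posterior predictive distribution and evaluates its maximizer.

The model comes from the spatial Dirichlet process of Gelfand et al. (2005), where each replicate shows one surface at many locations. In BO, however, no two observations are ever known to share a surface. The likelihood then depends only on the distribution of the surface height at each single point. Whether a surface that is high at one point is also high at another does not enter the likelihood, although it determines where the surface is maximized.

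One might expect the posterior simply to remain uncertain about this dependence. We show that it becomes certain, and we determine what it becomes certain of. Table 1 summarizes the results.

**Table 1.** The coupling selected by the posterior.

| Rewards | Prior | Selected coupling | Regret of ∞-GP-TS |
|---|---|---|---|
| Generic, with a $C^1$ mean (Theorem 1) | Full hierarchical prior on $[0,1]^d$ | Each one, along a subsequence | Average oscillates over its whole range |
| Finite Gaussian mixtures (Theorem 2) | Finitely many points, fixed hyperparameters | Those with the fewest atoms | Explicit limiting average in the distinct-weight case |
| Atomless, with finite variance (Theorem 3) | The same, without the error term | An entropic transport plan | Linear unless all means are equal |

The mechanism is that the mixture weights are shared across locations. When the marginals have atoms of distinct sizes, the sizes act as labels and the posterior joins atoms of equal size. Arbitrarily small changes of the marginals can alter these labels, which explains the generic behavior. With atomless rewards and no error term, the posterior instead matches individual observations across locations, and the number of matchings produces an entropy.

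### 1.1. Related Works

Consistency results for dependent Dirichlet mixtures, including Pati et al. (2013) and Zhang et al. (2026), concern the conditional densities and do not address the coupling. In regular finite-dimensional partially identified models, the posterior stays spread over the identified set (Moon and Schorfheide 2012). The distinction between sampling an outcome and sampling its mean is well known in Thompson sampling (Russo et al. 2018). Here it is the reason the coupling affects decisions.

Theorem 1 combines the consistency argument of Doob (1949) with the category argument of Freedman (1965). Freedman's posteriors fail to learn an identified distribution. In our setting the reward distributions at the evaluated points are learned throughout the class (Proposition 2).

Theorem 2 compares prior masses, as Rousseau and Mengersen (2011) do for overfitted mixtures, and uses the second-order geometry of mixtures found by Chen (1995). The closest result is that of Ascolani (2026), who shows that a Dirichlet process mixture adapts to a finite mixing measure from a single sample. That measure is identified. In our problem a whole polytope of mixing measures has the same likelihood.

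Gibbs-weighted perfect matchings of two samples of equal size are known to approach a Schrödinger bridge; see Trashorras (2008), Mukherjee (2016), Pal and Wong (2020), and, for fluctuations, Harchaoui et al. (2020) and Duan et al. (2026). Theorem 3 shows that such matchings arise from a Dirichlet posterior. At first order it goes beyond that setting, allowing any number of samples, unequal and adaptive sample sizes, and partial matchings, under second moments only. It also gives an inconsistency example with a fixed precision parameter. Earlier examples use bivariate censoring (Pruitt's example; see Ghosh et al. 2006) or a prior on the precision (Linero 2026).

Section 2 sets up the problem. Sections 3, 4 and 5 treat the three rows of Table 1. Proofs are in the Appendix.

## 2. Problem Formulation and Background

Evaluating $x\in\mathcal X$ returns an independent reward with law $f^*(\cdot\mid x)$ and mean $\mu^*(x)$. Write $\mathcal H_n$ for the first $n$ evaluations and rewards. The allocation and the regret are

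$$\pi_n=\frac1n\sum_{i=1}^n\delta_{x_i},\qquad \mathcal R_n=\sum_{i=1}^n\big(\max\mu^*-\mathbb E\,\mu^*(x_i)\big).$$

Spaces of measures carry the weak topology unless stated otherwise, and $G(\psi)$ means $\int\psi\,dG$.

### 2.1. The ∞-GP Model and Its Thompson Sampling Policy

The surrogate is

$$y_i=\eta_i(x_i)+\epsilon_i,\quad \epsilon_i\sim N(0,\tau^2),\quad \eta_i\mid G\overset{iid}\sim G,\quad G=\sum_{l\ge1}w_l\delta_{\eta^{(l)}}\sim\mathrm{DP}(\nu G_0).$$

We write $\Pi$ for the prior and $\Pi_n$ for the posterior, and use two specifications.

- **Full prior.** This is the prior of Zhang et al. (2026), on $\mathcal X=[0,1]^d$. Under $G_0$, a surface is a trend $\beta^\top x$ plus a centered GP with covariance $\sigma^2\exp(-\sum_k\phi_k(x_k-x_k')^2)$. The hyperparameters are independent: $\beta$ is Gaussian, $\tau^2$ and $\sigma^2$ are inverse gamma, $\phi$ is uniform on $(0,b_\phi]^d$, and $\nu$ is gamma.
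- **Finite prior.** Here $\mathcal X=\{1,\dots,K\}$ with $K\ge2$. The base $G_0$ is a fixed nonsingular Gaussian law on $\mathbb R^K$, and $\nu>0$ and $\tau\ge0$ are fixed. We write $n_a=n\pi_n(a)$.

With probability $\zeta_n=\min\{1,C_1n^{-\lambda_1}\}$, where $C_1>0$ and $0<\lambda_1<1$, the policy ∞-GP-TS chooses $x_{n+1}$ uniformly. Otherwise it draws $G\sim\Pi_n$ and $\eta\sim G$, and evaluates a maximizer of $\eta$, with any measurable rule for ties. This is Algorithm 1 of Zhang et al. (2026) with exact posterior sampling.

### 2.2. Marginals vs. Couplings

Let $G_x$ be the law of $\eta(x)$ under $G$. The parameter $\theta=(\tau,G)$ enters the likelihood only through $f_\theta(\cdot\mid x)=G_x*N(0,\tau^2)$.

**Definition 1 (Coupling).** A coupling of a family $P=(P_x)_{x\in\mathcal X}$ is a law $Q$ on $C(\mathcal X)$ with $Q_x=P_x$ for every $x$.

Although all couplings have the same likelihood, the prior regards the coupling as learnable.

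**Proposition 1 (Rewards Drawn from the Prior).** *Use the full prior and ∞-GP-TS. For $\Pi$-almost every $\theta=(\tau,G)$, if $f^*=f_\theta$, then almost surely the posterior probability of every neighborhood of $G$ tends to one.*

The proof is in Appendix EC.1.

## 3. Generic Rewards: Every Coupling Is Selected

For laws on $\mathbb R$ that integrate $e^{|t|}$, define

$$W(P,P')=\inf\mathbb E|\sinh U-\sinh U'|,$$

with the infimum over $U\sim P$ and $U'\sim P'$. This is the Wasserstein distance $W_1$ after a change of variable. It is complete and dominates $W_1$.

Let $\mathcal F$ be the set of $W$-continuous families $P=(P_x)_{x\in[0,1]^d}$ whose mean function $\mu_P$ is $C^1$. It is complete under

$$d_{\mathcal F}(P,P')=\sup_xW(P_x,P'_x)+\|\mu_P-\mu_{P'}\|_{C^1}.$$

**Assumption 1.** For a fixed $\tau_0>0$ and some $P\in\mathcal F$, we have $f^*(\cdot\mid x)=P_x*N(0,\tau_0^2)$.

The surrogate predicts all such rewards well. Let $f_n$ be its posterior predictive density.

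**Proposition 2 (The Marginals Are Learned).** *Under Assumption 1, the full prior and any policy,*

$$\frac1n\sum_{i=1}^n\mathbb E\,\delta_{\mathrm{TV}}\big(f_{i-1}(\cdot\mid x_i),f^*(\cdot\mid x_i)\big)\to0 .$$

A subset of $\mathcal F$ is *residual* if it contains a countable intersection of dense open sets. Such a set is dense, by Baire's theorem.

**Theorem 1 (Generic Behavior).** *Use the full prior and ∞-GP-TS under Assumption 1. For every $P$ in a residual subset of $\mathcal F$, the following hold.*

*(a) Almost surely, for every coupling $Q$ of $P$, the posterior law of $G$ converges to $\delta_Q$ along some subsequence.*

*(b) Almost surely, every probability measure on $\mathcal X$ is a limit point of $(\pi_n)$.*

*(c) The regret satisfies*

$$\liminf_n\frac{\mathcal R_n}n=0,\qquad \limsup_n\frac{\mathcal R_n}n=\max\mu^*-\min\mu^*>0 .$$

Both proofs are in Appendix EC.2. Part (a) concerns many couplings. Generically every $P_x$ has full support, and composing the quantile functions with any continuous $(0,1)$-valued process with uniform marginals then gives a coupling.

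**Remark 1 (Relation to the No-Regret Claim).** Every reward in Assumption 1 meets the Lipschitz, tail and smoothness conditions that Theorem 2 of Zhang et al. (2026) places on the true reward (Appendix EC.5). Part (c) therefore shows that their Algorithm 1 is not no-regret under those conditions. Our proof also applies if evaluations are rounded to deterministic grids whose mesh tends to zero. The discrepancy arises in the proof of their Lemma 1, which treats the sampled surface $\eta$ as the mixture mean $\int\eta\,dG$.

## 4. Finite Mixtures: The Sparsest Coupling

**Assumption 2.** The prior is the finite prior with $\tau>0$, and $f^*(\cdot\mid a)=P_a*N(0,\tau^2)$, where $P_a$ has finite support $V_a$.

The couplings of $(P_a)$ form a transportation polytope. Let $N$ be the smallest number of atoms of a coupling, and let $\mathcal S$ be the set of couplings with $N$ atoms. Put

$$k=\sum_a|V_a|,\qquad D=N-1+\nu+\frac{KN+k}2 .$$

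**Theorem 2 (Sparse Selection).** *Suppose Assumption 2 holds. Consider any policy for which $\mathbb P(\min_an_a\ge n^{1-\kappa})\to1$, for some $0<\kappa<K/(2D+K)$. Then $\Pi_n(\mathcal U)\to1$ in probability for every neighborhood $\mathcal U$ of $\mathcal S$.*

The proof is in Appendix EC.3. The prior probability of fitting the marginals to accuracy $\varepsilon$ near a sparsest coupling is at least of order $\varepsilon^D$. Any other coupling requires an extra atom within about $\sqrt\varepsilon$ of a given point of $\mathbb R^K$, which costs a factor $\varepsilon^{K/2}$. The correlations of the baseline GP play no part in determining $\mathcal S$.

**Corollary 1 (Exact Average Regret).** *Under Assumption 2, let the $P_a$ be the marginals of $G^*=\sum_{l=1}^Nw_l^*\delta_{\eta_l^*}$. Suppose that the weights are positive and distinct, that the $N$ surfaces take distinct values at each location, and that each $\eta^*_l$ has a unique maximizer $a_l$. If $\lambda_1<K/(2D+K)$, then ∞-GP-TS satisfies*

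$$\frac{\mathcal R_n}n\to\sum_{l=1}^Nw_l^*\big(\max\mu^*-\mu^*(a_l)\big).$$

Thus the policy is no-regret in this case exactly when every surface peaks at an optimal point, as parallel surfaces do.

Stochastic dominance does not suffice. Take $G^*=0.4\,\delta_{(1,2)}+0.6\,\delta_{(3,0)}$. The reward at location 1 stochastically dominates the reward at location 2. Nevertheless, location 2 is chosen with limiting probability $0.4$, and $\mathcal R_n/n\to0.56$.

## 5. No Error Term: The Entropic Coupling

**Assumption 3.** The prior is the finite prior with $\tau=0$. The reward law $P_a$ at each location is atomless and has finite variance.

### 5.1. The Posterior as a Random Matching

For nonempty $S\subset\mathcal X$, let $g_S$ be the density of the coordinates in $S$ under $G_0$, and let $P_S=\bigotimes_{a\in S}P_a$.

Partition the observations according to the surface they lie on. A block containing two observations from one location would force a tie. So only *admissible* partitions remain, in which each block $B$ has at most one observation per location. Write $S(B)$ for its locations and $y_B$ for its values. The standard partition formula (Antoniak 1974, Lo 1984) gives

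$$\Pi_n(\mathfrak p)\propto\prod_{B\in\mathfrak p}\nu\,(|B|-1)!\;g_{S(B)}(y_B).\tag{1}$$

Given $\mathfrak p$, complete each $y_B$ independently to a surface $\eta_B$, using the conditional law under $G_0$. Then

$$G\sim\mathrm{DP}\Big(\nu G_0+\sum_B|B|\,\delta_{\eta_B}\Big).\tag{2}$$

For fixed data without ties, this is also the limit of the posterior as $\tau\downarrow0$.

### 5.2. The Limit

Let $\pi$ be a probability vector on $\mathcal X$. Let $\mathcal M(\pi)$ consist of the families $m=(m_S)$ of finite measures on the spaces $\mathbb R^S$ such that

$$\sum_{S\ni a}(m_S)_a=\pi(a)P_a\quad\text{for all }a,\qquad m_S=0\ \text{ unless }S\supset\arg\max\pi .$$

Here $(m_S)_a$ is the marginal at $a$. Define

$$J(m)=\sum_S\int\log\frac{dm_S}{dP_S}\,dm_S-\sum_S\int\log\big((|S|-1)!\,g_S\big)\,dm_S,\tag{3}$$

with $J=\infty$ if absolute continuity fails. Let $\bar m_S$ be the measure on $\mathbb R^K$ obtained from $m_S$ by drawing the missing coordinates from their conditional law under $G_0$.

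**Theorem 3 (Entropic Selection).** *Suppose Assumption 3 holds. Then $J$ has a unique minimizer $m^\pi$ on $\mathcal M(\pi)$, and the probability measure*

$$G^\pi=\sum_S|S|\,\bar m^\pi_S$$

*depends continuously on $\pi$. Let $d_w$ be the bounded Lipschitz metric. Under any policy, almost surely, for every $\delta>0$,*

$$\limsup_n\frac1n\log\Pi_n\big(d_w(G,G^{\pi_n})>\delta\big)<0 .$$

The proof is in Appendix EC.4.

For uniform $\pi$, only $S=\mathcal X$ is allowed. Then $G^\pi$ minimizes

$$\mathrm{KL}(Q\,\|\,P_{\mathcal X})-\int\log g_{\mathcal X}\,dQ$$

over couplings $Q$ of $(P_a)$. This is the multi-marginal Schrödinger bridge with reference $G_0$. When each $\mathrm{KL}(P_a\|(G_0)_a)$ is finite, it is the coupling that minimizes $\mathrm{KL}(Q\|G_0)$.

**Remark 2 (Unbalanced Sampling).** For nonuniform $\pi$, the limit can have the wrong marginals. Let $K=2$, let $G_0$ have independent coordinates, and let $\pi(1)>\pi(2)>0$. The second sum in (3) is then constant on $\mathcal M(\pi)$, and

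$$G^\pi=2\pi(2)\,P_1\otimes P_2+\big(\pi(1)-\pi(2)\big)\,P_1\otimes(G_0)_2 .$$

The observations at location 2 alone would give a consistent posterior for $P_2$. Adding a larger sample at location 1 destroys that consistency, unless $P_2=(G_0)_2$.

**Corollary 2 (Every Location Keeps a Positive Share).** *Under Assumption 3 and ∞-GP-TS, there is $c>0$ such that $\liminf_n\pi_n(a)\ge c$ almost surely for every $a$. The regret is therefore linear unless all means are equal.*

## 6. Concluding Remarks

The ∞-GP becomes certain about a coupling on which its likelihood does not depend, and ∞-GP-TS acts on that coupling. The mixture mean $\int\eta\,dG$ depends only on the marginals, so maximizing it removes this dependence. We have not proved a regret bound for that modification.

Our results concern the exact posterior, not a truncated Gibbs sampler. Theorems 2 and 3 fix the hyperparameters and the number of locations, and Theorem 2 requires enough exploration. For $\tau>0$, Theorem 1 rules out a limit theorem covering all of $\mathcal F$, but it does not decide what happens for a particular atomless mixing law.

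## References

Antoniak CE (1974) Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems. *Ann. Statist.* 2.

Ascolani F (2026) Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.

Barron AR (1987) Are Bayes rules consistent in information? *Open Problems in Communication and Computation* (Springer).

Chen J (1995) Optimal rate of convergence for finite mixture models. *Ann. Statist.* 23.

Doob JL (1949) Application of the theory of martingales. *Le Calcul des Probabilités et ses Applications* (CNRS).

Duan D, Lyu H, Powell W (2026) Poisson contingency tables, Gibbs permutations, and entropic optimal transport. arXiv:2610.14616.

Ferguson TS (1973) A Bayesian analysis of some nonparametric problems. *Ann. Statist.* 1.

Freedman DA (1965) On the asymptotic behavior of Bayes estimates in the discrete case II. *Ann. Math. Statist.* 36.

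Gelfand AE, Kottas A, MacEachern SN (2005) Bayesian nonparametric spatial modeling with Dirichlet process mixing. *J. Amer. Statist. Assoc.* 100.

Ghosh JK, Hjort NL, Messan C, Ramamoorthi RV (2006) Bayesian bivariate survival estimation. *J. Statist. Plann. Inference* 136.

Harchaoui Z, Liu L, Pal S (2020) Asymptotics of discrete Schrödinger bridges via chaos decomposition. arXiv:2011.08963.

Last G, Penrose M (2017) *Lectures on the Poisson Process* (Cambridge University Press).

Linero AR (2026) A simple example of Bayesian nonparametric inconsistency. arXiv:2607.28958.

Lo AY (1984) On a class of Bayesian nonparametric estimates: I. Density estimates. *Ann. Statist.* 12.

Moon HR, Schorfheide F (2012) Bayesian and frequentist inference in partially identified models. *Econometrica* 80.

Mukherjee S (2016) Estimation in exponential families on permutations. *Ann. Statist.* 44.

Pal S, Wong TKL (2020) Multiplicative Schrödinger problem and the Dirichlet transport. *Probab. Theory Related Fields* 178.

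Pati D, Dunson DB, Tokdar ST (2013) Posterior consistency in conditional distribution estimation. *J. Multivariate Anal.* 116.

Rousseau J, Mengersen K (2011) Asymptotic behaviour of the posterior distribution in overfitted mixture models. *J. Roy. Statist. Soc. B* 73.

Russo D, Van Roy B, Kazerouni A, Osband I, Wen Z (2018) A tutorial on Thompson sampling. *Found. Trends Mach. Learn.* 11.

Trashorras J (2008) Large deviations for symmetrised empirical measures. *J. Theoret. Probab.* 21.

Zhang Z, Ren T, Peng Y (2026) Nonparametric Bayesian optimization for general rewards. arXiv:2602.07411.

---

# Appendix

Constants $c,C>0$ may change between occurrences, and $\varphi_\tau$ is the $N(0,\tau^2)$ density. The policy cancels from Bayes' formula. Hence, for $\tau>0$,

$$\Pi_n(d\theta)\propto L_n(\theta)\,\Pi(d\theta),\qquad L_n(\theta)=\prod_{i\le n}\frac{f_\theta(y_i\mid x_i)}{f^*(y_i\mid x_i)} .$$

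We use the gamma representation (Ferguson 1973). Let $\Gamma=\sum_lu_l\delta_{\eta_l}$, where the points $(u_l,\eta_l)$ are Poisson with intensity $\nu u^{-1}e^{-u}du\,G_0(d\eta)$. Then $\Gamma/\Gamma(1)\sim\mathrm{DP}(\nu G_0)$, independently of $\Gamma(1)$. For bounded $\psi$ with $\sup\psi<1$,

$$\mathbb E e^{\Gamma(\psi)}=\exp\Big(-\nu\int\log(1-\psi)\,dG_0\Big).\tag{EC.1}$$

## EC.1. Proof of Proposition 1

Add the exploration indicators to the history, which leaves the posterior unchanged. Since $\sum\zeta_n=\infty$, there are infinitely many exploration rounds. The empirical law of their pairs $(x_i,y_i)$ converges almost surely to $\Lambda_\theta=f_\theta(y\mid x)\,dx\,dy$.

There is a Borel set of prior probability one on which $G$ is purely atomic, its weights are distinct, and its surfaces take distinct values at every rational point. We claim that $\theta\mapsto\Lambda_\theta$ is injective there.

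Suppose $\Lambda_\theta=\Lambda_{\theta'}$. By continuity, $G_x*N(0,\tau^2)=G'_x*N(0,\tau'^2)$ for all $x$. If $\tau<\tau'$, then $G_x=G'_x*N(0,\tau'^2-\tau^2)$ has no atoms, which is impossible. By symmetry $\tau=\tau'$, and so $G_x=G'_x$. At rational $x$, the $l$-th heaviest atom of $G_x$ is the value of the $l$-th heaviest surface. Thus $G=G'$.

An injective Borel map between standard Borel spaces has a Borel inverse on its image. So, under the joint law of parameter and data, $\theta$ is almost surely a function of the infinite history. Martingale convergence gives $\Pi_n(G\in U)\to\mathbf 1\{G\in U\}$ for all $U$ in a countable base. Fubini's theorem completes the proof. ∎

## EC.2. Proofs of Theorem 1 and Proposition 2

By Fernique's theorem, applied given the hyperparameters, the integral

$$I(G)=\int\big(e^{\|\eta\|_\infty}+\|\eta\|_{C^1}\big)\,dG$$

is finite almost surely. For such $G$ and $\tau>\tau_0$, put $P^\theta_x=G_x*N(0,\tau^2-\tau_0^2)$. Then $P^\theta\in\mathcal F$, and its reward law is $f_\theta$.

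We repeatedly use the bound

$$|\sinh(t+s)-\sinh t|\le|s|e^{|s|}\cosh t.\tag{EC.2}$$

In particular, suppose a random continuous function has marginals uniformly $W$-close to $P$. We may *recenter* it by adding the deterministic function that makes its mean $\mu_P$. This shift is uniformly small, and the marginals remain uniformly $W$-close to $P$.

### EC.2.1. Preparatory Lemmas

**Lemma EC.1 (Prior Support).** *Let $Q$ be a coupling of $P\in\mathcal F$. For every neighborhood of $(P,Q)$, with positive prior probability $\tau>\tau_0$ and $(P^\theta,G)$ lies in that neighborhood.*

*Proof.* Clip $\eta\sim Q$ to $[-b,b]$. This moves the marginal at $x$ by at most $\int(|\sinh t|-\sinh b)_+\,dP_x$. By Dini's theorem, this tends to zero uniformly in $x$ as $b\to\infty$.

Approximate the clipped function in $\mathbb E\|\cdot\|_\infty$ by a random function with finitely many values, each $C^1$ and bounded by $b+1$. Then recenter. These steps move $(P,Q)$ arbitrarily little, so we may assume $Q=\sum_{l\le N}w_l^*\delta_{\eta^*_l}$ with $\eta_l^*\in C^1$.

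Given the hyperparameters, $G_0$ has full support in $C^1(\mathcal X)$. Indeed, a continuous linear functional that annihilates the kernel sections is a compactly supported distribution whose convolution with a Gaussian vanishes on $\mathcal X$. By analyticity the convolution vanishes everywhere, so the functional is zero. The reproducing kernel space is therefore dense.

Let $G'$ be the normalized remainder after $N$ sticks. Given the hyperparameters, it is independent of the first $N$ weights and surfaces. For all small $\delta$, the following event therefore has positive probability:

$$\tau_0<\tau<\tau_0+\delta,\qquad I(G')\le\delta^{-1/2},\qquad |w_l-w^*_l|+\|\eta^{(l)}-\eta^*_l\|_{C^1}<\delta\quad(l\le N).$$

On this event the remainder has mass at most $N\delta$ and contributes at most $N\sqrt\delta$ to $I(G)$. Using (EC.2) for the Gaussian convolution, we get $(P^\theta,G)\to(P,Q)$ uniformly on the event as $\delta\to0$. ∎

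**Lemma EC.2 (Prescribing the Maximizer).** *Fix $P\in\mathcal F$, a law $\pi$ on $\mathcal X$ and $\delta>0$. There are $P'\in\mathcal F$ with $d_{\mathcal F}(P,P')<\delta$, a coupling $Q$ of $P'$, and the following objects:*

- *disjoint balls $Z_1,\dots,Z_M$ of radius less than $\delta$, whose centers satisfy $W_1(M^{-1}\sum_j\delta_{z_j},\pi)<\delta$;*
- *open sets $O_j\subset C(\mathcal X)$ with $Q(O_j)=1/M$, such that every function in $O_j$ has all its maximizers in $Z_j$.*

*Proof.* Let $q_x$ be the quantile function of $P_x$, clipped to $[-b,b]$, and put

$$\eta_i(x)=N\int_{(i-1)/N}^{i/N}q_x(u)\,du,\qquad i\le N.$$

These functions are continuous, since $|\eta_i(x)-\eta_i(x')|\le NW_1(P_x,P_{x'})$. Their empirical law at $x$ is within $W$-distance $2b\cosh(b)/N$ of the clipped $P_x$.

Choose distinct centers $z_j$ as required, with $M$ as large as we wish, and small disjoint balls around them. Let $\chi_j:\mathcal X\to[0,1]$ be continuous, equal to one at $z_j$ and zero outside $Z_j$. For independent uniform indices $i,j$, consider

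$$\eta_i+(2b+1)\chi_j .$$

At each $x$, the added term is nonzero with probability at most $1/M$. It therefore moves the marginal by at most $2\sinh(3b+1)/M$.

Take $b$, then $N$, then $M$ large, and recenter by a shift of norm less than $1/4$. Let $Q$ be the resulting law and $P'$ its marginals. A surface with index $j$ exceeds $b+3/4$ at $z_j$ and is below $b+1/4$ outside $Z_j$. Let $O_j$ be the open $1/4$-neighborhood of the surfaces with index $j$. ∎

**Lemma EC.3 (Category).** *Let $A_n$ be events determined by $\mathcal H_n$, and let $E=\{P:\limsup_n\mathbb P_P(A_n)=1\}$. Then $\overline E\setminus E$ is meager in $\mathcal F$.*

*Proof.* Coupling the rewards round by round gives

$$|\mathbb P_P(A_n)-\mathbb P_{P'}(A_n)|\le n\,d_{\mathcal F}(P,P')/\tau_0.$$

So $E$ is the intersection of the open sets $E_j=\bigcup_{n\ge j}\{P:\mathbb P_P(A_n)>1-1/j\}$. Each $\overline E\setminus E_j$ is closed. It has empty interior, because a nonempty open subset of $\overline E$ meets $E\subset E_j$. ∎

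### EC.2.2. Proof of Theorem 1

(a) Take $U$ in a countable base for the laws on $C(\mathcal X)$ and an integer $j$. Let $A_n=\{\Pi_n(G\in U)>1-1/j\}$.

Suppose $P$ has a coupling in $U$. By Lemma EC.1, it is a limit of families $P^\theta$ for which $G\in U$ and Proposition 1 holds. These lie in $E$, so $P\in\overline E$.

Remove the countably many meager sets $\overline E\setminus E$. For each remaining $P$, each $U$ containing a coupling of $P$, and each $j$, we have $\limsup_n\mathbb P_P(A_n)=1$. Hence $A_n$ occurs infinitely often almost surely. A diagonal argument gives (a), with one null set for all couplings.

(b) Fix $P$, $\pi$ and $\delta$, and apply Lemma EC.2. The conditions $G(O_j)>(1-\delta)/M$, $j\le M$, define an open neighborhood of $Q$. By Lemma EC.1, we can choose $\theta$ satisfying Proposition 1, with $G$ in this neighborhood and $d_{\mathcal F}(P^\theta,P)<2\delta$. Under $P^\theta$, almost surely,

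$$\liminf_n\mathbb P(x_{n+1}\in Z_j\mid\mathcal H_n)\ge(1-\delta)/M .$$

The strong law for bounded martingale differences gives the same bound for $\liminf_n\pi_n(Z_j)$. Therefore $\limsup_nW_1(\pi_n,\pi)\le(2+\sqrt d)\delta$.

It follows that for every nonempty open set $U$ of laws on $\mathcal X$, the set $E$ associated with $A_n=\{\pi_n\in U\}$ is dense. It is residual by Lemma EC.3. Intersecting over a countable base proves (b).

(c) We have $\mathcal R_n/n=\max\mu^*-\mathbb E\,\pi_n(\mu^*)$. On the residual set just constructed, $\limsup_n\mathbb P_P(\pi_n\in U)=1$ for every nonempty open $U$. Apply this to small neighborhoods of point masses at a maximizer and at a minimizer of $\mu^*$. Finally, the families with nonconstant mean form a dense open set. ∎

Rounding to deterministic grids with vanishing mesh changes neither the limit $\Lambda_\theta$ in Appendix EC.1 nor the $W_1$ bound in (b). This justifies the extension in Remark 1.

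### EC.2.3. Proof of Proposition 2

By Lemmas EC.1 and EC.2, the prior charges $\{d_{\mathcal F}(P^\theta,P)<\delta\}$ for every $\delta\in(0,1)$. On this set, both $f_\theta$ and $f^*$ lie between $ce^{-y^2/\tau_0^2}$ and $C$, and $|f_\theta-f^*|\le C\delta$. For every $T>0$,

$$\mathrm{KL}\big(f^*(\cdot\mid x)\,\|\,f_\theta(\cdot\mid x)\big)\le C\delta e^{T^2/\tau_0^2}+C\int_{|y|>T}(1+y^2)f^*(y\mid x)\,dy .$$

The last term tends to zero uniformly in $x$. So the set $B_\varepsilon$ on which the divergence is at most $\varepsilon$ for all $x$ has positive prior probability.

As in Barron (1987), the chain rule and Jensen's inequality give

$$\sum_{i\le n}\mathbb E\,\mathrm{KL}\big(f^*(\cdot\mid x_i)\,\|\,f_{i-1}(\cdot\mid x_i)\big)=-\mathbb E\log\int L_n\,d\Pi\le n\varepsilon-\log\Pi(B_\varepsilon).$$

Pinsker's inequality completes the proof. ∎

## EC.3. Proofs of Theorem 2 and Corollary 1

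Choose $0<r\le1$ so that, for each $a$, the intervals $I_v=[v-r,v+r]$, $v\in V_a$, are disjoint. For $z\in V=\prod_aV_a$, let $B_z=\prod_aI_{z_a}$. Put

$$h_a(t)=\min\{1,\operatorname{dist}(t,V_a)^2\},\qquad h(\eta)=\sum_ah_a(\eta(a)).$$

Let $E(\varepsilon)$ be the set of $G$ such that, for all $a$ and $v\in V_a$,

$$G_a(h_a)\le\varepsilon,\qquad|G_a(I_v)-P_a(v)|\le\varepsilon,\qquad\Big|\int_{I_v}(t-v)\,G_a(dt)\Big|\le\varepsilon.\tag{EC.3}$$

### EC.3.1. Preparatory Lemmas

**Lemma EC.4 (Tests).** *For integers $m\le n$ and $\varepsilon\in(0,1)$, there is an event $A$ determined by $\mathcal H_n$ such that*

$$\sup_{G\notin E(\varepsilon)}\mathbb P_G(A)\le2e^{-cm\varepsilon^2},\qquad\mathbb P_*(A^c)\le\mathbb P_*(\min_an_a<m)+Ce^{-cm\varepsilon^2}.$$

*Proof.* Consider real functions $\psi(t)=\int e^{i\omega t}\varsigma(d\omega)$, where $\varsigma$ is a compactly supported complex measure. They form an algebra. The bounded function

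$$\tilde\psi(y)=\operatorname{Re}\int e^{i\omega y+\omega^2\tau^2/2}\varsigma(d\omega)$$

has expectation $G_a(\psi)$ under $G_a*N(0,\tau^2)$.

For each $a$, the algebra contains

$$\psi_0(t)=\prod_{v\in V_a}\Big(1-\frac{\sin(t-v)}{t-v}\Big),$$

which vanishes on $V_a$ and is at least $ch_a$. Now apply Hermite interpolation with polynomials in $\sin(\omega t)$, for small $\omega>0$. This gives members with the same values and first derivatives on $V_a$ as $\mathbf 1_{I_v}$ and $(t-v)\mathbf 1_{I_v}$. By Taylor's theorem and boundedness, they differ from these functions by at most $Ch_a$.

Hence there is $c_0>0$ such that every $G\notin E(\varepsilon)$ has $|G_a(\psi)-P_a(\psi)|>c_0\varepsilon$ for one of these finitely many pairs $(a,\psi)$.

Generate the rewards at each location from an i.i.d. sequence. Let $A$ be the event that $\min_an_a\ge m$ and that, for each pair, the average of $\tilde\psi$ over the first $m$ rewards at $a$ is within $c_0\varepsilon/2$ of $P_a(\psi)$. Hoeffding's inequality gives both bounds. ∎

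**Lemma EC.5 (Mass Near a Sparsest Coupling).** *For small $\delta$,*

$$\Pi\Big(\max_a\mathrm{KL}\big(f^*(\cdot\mid a)\,\|\,f_G(\cdot\mid a)\big)\le C\delta^2\Big)\ge c\,\delta^D .$$

*Proof.* Fix $\sum_{l\le N}w^*_l\delta_{z^l}\in\mathcal S$. Write $G=\sum_{l\le N}w_l\delta_{\eta^{(l)}}+RG'$ by stick breaking. We impose three independent conditions.

*Weights.* Require $|w_l-w_l^*|\le\delta$ for $l<N$, and $R\le\delta$. The density of $(w_1,\dots,w_N)$ is

$$\frac{\nu^NR^{\nu-1}}{\prod_{j<N}(1-w_1-\dots-w_j)}\ge\nu^NR^{\nu-1}.$$

So this condition has probability at least $c\delta^{N-1+\nu}$.

*Locations.* For each $(a,v)$, consider the $r_{av}\ge1$ indices $l$ with $z^l_a=v$. Over these indices, require

$$|\eta^{(l)}(a)-v|\le\sqrt\delta,\qquad\Big|\sum_lw^*_l\big(\eta^{(l)}(a)-v\big)\Big|\le\delta .$$

This region has volume at least $c\delta^{(r_{av}+1)/2}$. Since $\sum_{a,v}r_{av}=KN$, the condition has probability at least $c\delta^{(KN+k)/2}$.

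*Remainder.* Require $\int e^{2|\eta|^2/\tau^2}dG'\le M$. The integral is almost surely finite, because the stick weights decay geometrically while $|\eta^{(l)}|^2=O(\log l)$. For a fixed large $M$, the probability is at least $1/2$.

Under these conditions, a second-order Taylor expansion gives

$$|f_G(y\mid a)-f^*(y\mid a)|\le C\delta\big(e^{C|y|}\varphi_\tau(y)+f_{G'}(y\mid a)\big).$$

Also $f_G(y\mid a)\ge ce^{-C|y|}\varphi_\tau(y)$. By Jensen's inequality and a Gaussian integral,

$$\int\frac{f_{G'}(y\mid a)^2e^{C|y|}}{\varphi_\tau(y)}\,dy\le C\int e^{2|\eta|^2/\tau^2}dG'\le CM.$$

Therefore $\mathrm{KL}(f^*\|f_G)\le\int(f^*-f_G)^2/f_G\le C\delta^2$. ∎

**Lemma EC.6 (Mass Near the Other Couplings).** *For an open set $\mathcal U\supset\mathcal S$ and small $\varepsilon$,*

$$\Pi\big(E(\varepsilon)\setminus\mathcal U\big)\le\varepsilon^{D+K/2}\big(\log(1/\varepsilon)\big)^C .$$

*Proof.* For $T\subset V$, let $A_T$ be the matrix with entries $\mathbf 1\{z_a=v\}$, with rows $(a,v)$ and columns $z\in T$. Call $T$ *large* if $|T|\ge N+1$, $\operatorname{rank}A_T\ge N$, and $A_T$ has no zero row.

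The support $T$ of any coupling outside $\mathcal S$ is large. For the rank condition, Carathéodory's theorem gives a coupling with at most $\operatorname{rank}A_T$ atoms.

**Step 1: Occupied boxes.** There is $\gamma>0$ such that, for small $\varepsilon$, each $G\in E(\varepsilon)\setminus\mathcal U$ has $G(B_z)\ge\gamma$ for all $z$ in some large $T$. Otherwise, take counterexamples with $\varepsilon,\gamma\to0$. By (EC.3), a subsequence converges to a coupling outside $\mathcal U$, and the box masses converge to its weights. Its support is large, a contradiction.

**Step 2: Large jumps.** Write $G=\Gamma/\Gamma(1)$. By independence, imposing $1\le\Gamma(1)\le2$ changes the probability by a constant factor.

Let $t=(\log(1/\varepsilon))^{-2}$, and let $Y$ be the sum of the jumps smaller than $t$. The Poisson exponential formula gives $\mathbb Ee^{Y/t}\le e^{\nu(e-1)}$. Thus $\mathbb P(Y\ge\gamma)\le Ce^{-\gamma/t}$, which is smaller than every power of $\varepsilon$. When $Y<\gamma$, each box $B_z$ with $z\in T$ contains a jump $(u_z,\eta_z)$ with $u_z\in[t,2]$.

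**Step 3: Volume.** Fix a large $T$. We bound the probability by the expected number of such tuples of jumps. The Mecke formula (Last and Penrose 2017, Theorem 4.4) evaluates it by integrating the tuple against the Poisson intensity and adding it to an independent copy $\Gamma'$ of $\Gamma$. The intensity has density at most $Ct^{-|T|}$. The conditions (EC.3) impose three restrictions.

First, $\Gamma'(h)\le2K\varepsilon$. Since $\log h$ is $G_0$-integrable, (EC.1) bounds the probability of this by

$$e^{2K}\exp\Big(-\nu\int\log(1+h/\varepsilon)\,dG_0\Big)\le C\varepsilon^\nu .$$

Second, given $\Gamma'$, the vector

$$\Big(\sum_{z:z_a=v}u_z-P_a(v)\sum_zu_z\Big)_{a,v}$$

lies in a fixed cube of side $4\varepsilon$. This linear map is a rank-one perturbation of $A_T$, so its rank is at least $N-1$. The allowed $u\in[t,2]^T$ have volume at most $C\varepsilon^{N-1}$.

Third, given $\Gamma'$ and $u$, we have $|\eta_z(a)-z_a|\le\sqrt{2\varepsilon/t}$. Moreover, each sum $\sum_{z:z_a=v}u_z(\eta_z(a)-v)$ lies in a fixed interval of length $4\varepsilon$. These $k$ sums involve disjoint nonempty sets of coordinates. The allowed locations therefore have volume at most $C(\varepsilon/t)^{(K|T|+k)/2}$.

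Multiply the three bounds, use $|T|\ge N+1$, and sum over the finitely many $T$. ∎

### EC.3.2. Proof of Theorem 2

Let $B$ be the set in Lemma EC.5 with $\delta=n^{-1/2}$. For $G\in B$, we have $-\mathbb E_*\log L_n(G)\le C$ and $\mathbb E_*(\log L_n(G))_+\le\mathbb E_*L_n(G)=1$. Thus $\mathbb E_*|\log L_n(G)|\le C+2$. Jensen's and Markov's inequalities give

$$\Big(\int L_n\,d\Pi\Big)^{-1}=O_P(n^{D/2}).$$

Take $\mathcal U$ open. Apply Lemma EC.4 with $m=\lceil n^{1-\kappa}\rceil$ and $\varepsilon_n=n^{-(1-\kappa)/2}\log n$, so that $\mathbb P_*(A)\to1$. By a change of measure and Lemma EC.6,

$$\mathbb E_*\Big[\mathbf 1_A\int_{\mathcal U^c}L_n\,d\Pi\Big]=\int_{\mathcal U^c}\mathbb P_G(A)\,d\Pi\le2e^{-c\log^2n}+\varepsilon_n^{D+K/2}(\log n)^C .$$

This is $o(n^{-D/2})$, because $(1-\kappa)(D+K/2)>D$. ∎

### EC.3.3. Proof of Corollary 1

Each marginal has $N$ atoms, so every coupling has at least $N$. A coupling with exactly $N$ atoms must join marginal atoms of equal weight. Since the weights are distinct, $\mathcal S=\{G^*\}$.

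The exploration rounds give $\min_an_a\ge cn^{1-\lambda_1}$ with probability tending to one. Theorem 2 therefore applies with $\kappa$ slightly larger than $\lambda_1$. The set of surfaces maximized at $a$ is a continuity set of $G^*$, so

$$\mathbb P(x_n=a)\to\sum_{l:a_l=a}w_l^*.$$

Averaging over rounds gives the result. ∎

## EC.4. Proofs of Theorem 3 and Corollary 2

### EC.4.1. Discretization

At level $j$, partition $\mathbb R$ into the dyadic intervals of length $2^{-j}$ inside $[-j,j)$ and two tails. Let $q_j(y)$ be the point nearest zero in the closure of the cell of $y$. Then $|q_j(y)|\le|y|$ and $\int|y-q_j(y)|^2dP_a\to0$. At location $a$, discard the cells of $P_a$-measure zero.

Generate the rewards at each location from an i.i.d. sequence. Fix an outcome with no ties and no rewards in discarded cells, for which the strong law holds for $y^2$, every $|y-q_j(y)|^2$, and every cell indicator. Such outcomes have probability one. The argument below is then deterministic. It applies to *any* sequence of sample sizes with $n\to\infty$ and $n_a/n\to\pi(a)$.

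A *word* $\omega$ is a set $S$ together with one cell for each $a\in S$. Write $m(\omega)$ and $P(\omega)$ for the masses of the corresponding box under $m_S$ and $P_S$.

Write (3) as $J=H-\Phi$. Let $\Phi_j$ be $\Phi$ with each argument $y$ of $g_S$ replaced coordinatewise by $q_j(y)$, and put

$$H_j(m)=\sum_\omega m(\omega)\log\frac{m(\omega)}{P(\omega)},\qquad J_j=H_j-\Phi_j .$$

An admissible partition $\mathfrak p$ defines a family $M^{\mathfrak p}$ by $M_S^{\mathfrak p}=n^{-1}\sum_{B:S(B)=S}\delta_{y_B}$.

Since $\log g_S$ is quadratic,

$$|\log g_S(y)-\log g_S(q_jy)|\le C(1+|y|)\,|y-q_jy|.$$

The Cauchy–Schwarz inequality and the marginal constraints give numbers $e_j\to0$ with

$$\sup_{\mathcal M(\pi)}|\Phi-\Phi_j|\le e_j,\qquad\limsup_n\max_{\mathfrak p}|\Phi(M^{\mathfrak p})-\Phi_j(M^{\mathfrak p})|\le e_j.\tag{EC.4}$$

The set $\mathcal M(\pi)$ is convex and weakly compact. Its members give no mass to cell boundaries, because the $P_a$ are atomless. Hence $H_j$ and $\Phi_j$ are continuous at its points, and $\Phi$ is continuous on it by (EC.4). The standard approximation of relative entropy by refining partitions gives $H_j\uparrow H$. So $J$ is lower semicontinuous, and it is strictly convex where finite.

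Finally, let $\ell_S$ be the length of $\{t>0:\{a:\pi(a)>t\}=S\}$. The family $m_S=\ell_SP_S$ belongs to $\mathcal M(\pi)$ and has finite $J$. Thus $m^\pi$ exists and is unique.

### EC.4.2. Proof of Theorem 3

**Step 1: Counting partitions.** Fix $j$, and let $n_{a,I}$ count the observations at $a$ in cell $I$. For feasible word counts $\mathbf N=(N_\omega)$, the number of admissible partitions with these counts is

$$\prod_{a,I}n_{a,I}!\Big/\prod_\omega N_\omega!\,.$$

To see this, label the blocks of each word, assign observations to their slots, and remove the labels.

Let $L=\sum_\omega N_\omega$ be the number of blocks. The sum $\sum_\omega N_\omega\log P(\omega)=\sum_{a,I}n_{a,I}\log P_a(I)$ does not depend on $\mathbf N$. By Stirling's formula and (EC.4), the total weight in (1) of these partitions is

$$C_n\Big(\frac{e\nu}n\Big)^{L}\exp\{-nJ_j(\mathbf N/n)+nr_{\mathbf N}\},\qquad|r_{\mathbf N}|\le e_j+o(1).\tag{EC.5}$$

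Here $C_n$ does not depend on $\mathbf N$, and the error is uniform. There are polynomially many count vectors, and always $L\ge L_0:=\max_an_a$.

**Step 2: A good partition with exactly $L_0$ blocks.** Form $\lfloor(1-\delta_n)n\,m^\pi(\omega)\rfloor$ blocks of each word $\omega$. If $\delta_n\to0$ slowly enough, there are enough observations in every cell, and $o(n)$ remain.

For large $n$, a most sampled location $a_n$ belongs to $\arg\max\pi$. So every block formed so far contains an observation from $a_n$. Make each remaining observation from $a_n$ a new block, giving exactly $L_0$ blocks. Insert each remaining observation from another location $a$ into a block with no observation from $a$. This is possible because $n_a\le L_0$.

The resulting counts satisfy $N_\omega/n\to m^\pi(\omega)$. The normalizing constant of (1) is therefore at least

$$C_n\Big(\frac{e\nu}n\Big)^{L_0}\exp\{-n(J_j(m^\pi)+e_j+o(1))\}.\tag{EC.6}$$

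**Step 3: Concentration of the partition.** Let $\mathcal B$ be a weakly closed set of families with $m^\pi\notin\mathcal B$. Choose $\gamma>0$ such that $J>J(m^\pi)+6\gamma$ on $\mathcal B\cap\mathcal M(\pi)$. By compactness and $H_j\uparrow H$, the same inequality holds for $H_j-\Phi$ when $j$ is large. Fix such a $j$ with $e_j<\gamma$. Then

$$J_j>J(m^\pi)+5\gamma\ \text{ on }\mathcal B\cap\mathcal M(\pi),\qquad J_j(m^\pi)\le J(m^\pi)+\gamma .$$

Since $J_j$ is bounded, (EC.5) and (EC.6) show that partitions with $L>L_0+n/\sqrt{\log n}$ have posterior probability at most $\exp(Cn-n\sqrt{\log n})$.

Consider any sequence of the other partitions. Their families $M^{\mathfrak p}$ are tight. Every limit $m$ satisfies the marginal constraints and has total mass $\max\pi$. For $a\in\arg\max\pi$, the sets $S\ni a$ already carry this much mass, so $m\in\mathcal M(\pi)$.

Consequently, for large $n$, all these partitions with $M^{\mathfrak p}\in\mathcal B$ satisfy $J_j(M^{\mathfrak p})\ge J(m^\pi)+5\gamma$. Dividing (EC.5) by (EC.6) and summing gives

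$$\Pi_n(M^{\mathfrak p}\in\mathcal B)\le e^{-2\gamma n+o(n)}.\tag{EC.7}$$

**Step 4: From the partition to $G$.** Fix a bounded continuous $\psi$ on $\mathbb R^K$ and $t>0$. Gaussian conditioning preserves bounded continuity, so $m\mapsto\sum_S|S|\bar m_S(\psi)$ is weakly continuous. By (EC.7), its value at $M^{\mathfrak p}$ is within $t$ of $G^\pi(\psi)$, except with exponentially small probability.

Given $\mathfrak p$, this value is the mean of $n^{-1}\sum_B|B|\psi(\eta_B)$. The summands are independent and $|B|\le K$, so Hoeffding's inequality gives exponential concentration about it.

Given the completions, write (2) as $\mathrm{DP}((n+\nu)\bar G)$, and put $\psi_t=\psi-\bar G(\psi)-t$. For a small fixed $s>0$, Markov's inequality and (EC.1) give

$$\mathbb P\big(G(\psi_t)>0\big)\le\exp\Big(-(n+\nu)\int\log(1-s\psi_t)\,d\bar G\Big)\le e^{(n+\nu)(-st+s^2\|\psi_t\|_\infty^2)}\le e^{-cn}.$$

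The same holds for $-\psi$. Weak neighborhoods are generated by finitely many test functions. Hence the complement of each neighborhood of $G^\pi$ has exponentially small posterior probability.

**Step 5: Continuity and adaptive sampling.** Let $\pi^{(i)}\to\pi$. For each $i$, choose sample sizes with total at least $i$ and proportions within $1/i$ of $\pi^{(i)}$, such that the posterior gives probability above $1/2$ to the $1/i$-ball around $G^{\pi^{(i)}}$. Steps 1–4 apply to this new sequence, along which the posterior concentrates at $G^\pi$. Thus $G^{\pi^{(i)}}\to G^\pi$.

Under any policy, every subsequence of $(\pi_n)$ has a convergent further subsequence. Along it, Steps 1–4 and continuity give a strictly negative exponential rate. This rules out a limit superior of zero in the theorem. ∎

### EC.4.3. Proof of Corollary 2

Let $A_a\subset\mathbb R^K$ be the open set where coordinate $a$ is the strict maximum. Suppose $\pi(a)\le1/(2K)$. The measures $m^\pi_S$ with $a\notin S$ then have total mass $\max\pi-\pi(a)>0$. Their missing coordinates are completed by a nonsingular Gaussian law, so $G^\pi(A_a)>0$.

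The map $\pi\mapsto G^\pi(A_a)$ is lower semicontinuous. It is therefore at least some $2c_0>0$ on the compact set $\{\pi(a)\le1/(2K)\}$. By Theorem 3 and a subsequence argument, almost surely for all large $n$,

$$\pi_n(a)\le\frac1{2K}\quad\Longrightarrow\quad\mathbb P(x_{n+1}=a\mid\mathcal H_n)\ge c_0 .$$

Let $s\le n$ be the last time at which $\pi_s(a)>1/(2K)$, with $s=0$ if there is none. The martingale strong law gives

$$n\pi_n(a)\ge\frac s{2K}+c_0(n-s)-o(n).$$

Hence $\liminf_n\pi_n(a)\ge\min\{c_0,1/(2K)\}$. Fatou's lemma gives the statement about regret. ∎

## EC.5. Justification of Remark 1

Under Assumption 1, $\mu^*$ is $C^1$ on the cube and hence Lipschitz. Since $\varphi_{\tau_0}(y-t)\le Ce^{|t|-|y|}$, we have $f^*(y\mid x)\le Ce^{-|y|}$ uniformly in $x$. This is the required tail condition.

We verify the smoothness condition of Zhang et al. (2026) with $\alpha=1/2$. For a suitable $\lambda_0$, the mean value theorem gives

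$$|\varphi_{\tau_0}(z+s)-\varphi_{\tau_0}(z)|\le C|s|^{1/2}e^{\lambda_0s^2}\varphi_{\tau_0}(z)\,e^{z^2/(8\tau_0^2)} .$$

So $f^*(\cdot\mid x)$ is locally Hölder with envelope

$$L(y)=C\int\varphi_{\tau_0}(y-t)\,e^{(y-t)^2/(8\tau_0^2)}P_x(dt).$$

For $Y\sim f^*(\cdot\mid x)$, the ratio $L(Y)/f^*(Y\mid x)$ is a conditional expectation of $Ce^{Z^2/8}$, where $Z$ is standard normal. Its third moment is finite by Jensen's inequality, and any moment of order above two suffices. No derivative conditions arise when $\alpha<1$. ∎
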